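\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\dist}{\mathbf d}
\newcommand{\TB}{\mathbf T^{\mathbf B}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Sobolev Error Bounds for Metrically Regular\\ Composite-convex Inequalities and the UMD Property}
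\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether an error bound for a composite-convex inequality $f(g(x))\le0$ can be realized along families of points without loss of derivatives. Let $g$ be defined on a UMD space, such as $L^q$ with $1<q<\infty$, and be strictly differentiable and metrically regular at a solution. The kernel of its derivative need not be complemented. For $k<p<\infty$, we prove that a local error bound is equivalent to the following property: every $k$-parameter family that is $W^{1,p}$-close to the solution can be moved into the solution set, over an $L^p$ distance at most proportional to its residual, while its energy grows by a bounded factor. Under the same assumptions on $g$, the solution set satisfies a local quadratic isoperimetric inequality, and its Bouligand tangent cone commutes with the passage to $W^{1,p}$. These results rest on a Lyusternik--Graves theorem for Sobolev maps, which also gives a Sobolev implicit function theorem without splitting. Conversely, for $k=2$ each of these conclusions fails on $L^2([0,1];\E)$ whenever $\E$ is not UMD. In this sense each of them characterizes the UMD property.
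\end{abstract}

\section{Introduction}

The aim of this paper is to determine when the error bound and the tangent cone of a composite-convex inequality
\begin{equation}\label{ineq}
(f\circ g)(x)\le 0
\end{equation}
control whole families of points, together with their derivatives. Here $g:\X\to\Y$ maps one Banach space into another, $f$ is convex, and $\cS$ denotes the solution set. Since Hoffman's work \cite{Hof}, error bounds have been the standard way to replace an approximate solution by a nearby exact one. In sensitivity analysis, in constrained variational problems and in deformation arguments, the approximate solution depends on parameters. One then wants the exact solution to depend on them just as regularly.

For single points the theory is well developed; see \cite{DR,Iof}. When $g$ is $C^1$ and metrically regular, Wei, Th\'era and Yao \cite{WTY} showed that $\cS$ has the Shapiro first order contact property. For continuous $f$, they characterized the error bound and computed its modulus through Bouligand tangent cones; see also \cite{WTY2}. If the kernel of $\nabla g(\bar x)$ is complemented, as it always is in a Hilbert space, then $g$ is linear in suitable $C^1$ coordinates and \eqref{ineq} becomes a convex inequality. The results of \cite{WTY} do not assume such a splitting. So they leave open how far $\cS$ behaves like a convex set in the one case where the submersion theorem does not turn it into one.

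Less is known about families in that case. The Bartle--Graves theorem \cite{BG} and its nonlinear versions \cite{DR} provide continuous selections, but no derivatives. Raeburn \cite{Rae} lifted holomorphic families without splitting, and Kaballo \cite{Kab} studied the lifting of smooth functions through linear quotient maps. In Euclidean spaces, Lewis, Nicolae and Tian \cite{LNT} constructed nearly straight feasible paths in amenable sets.

Two obvious approaches are not available. First, one cannot compose the family with a Lipschitz retraction onto $\cS$, because there may be none, even if $\cS$ is a subspace of $L^q$ (Example \ref{ex1}). Second, one cannot apply the Lyusternik--Graves theorem \cite{Gra} to $u\mapsto g\circ u$ on a Sobolev space, because for $g$ of class $C^1$ this operator need not be locally Lipschitz (Remark \ref{rem:notlip}).

We show that the question is governed by the UMD (unconditional martingale differences) property. In a UMD space, Sobolev maps lift through every sufficiently small Lipschitz perturbation of a linear surjection (Theorem \ref{thm:LG}). No compactness, weak continuity or modulus of continuity of the derivative is assumed. For \eqref{ineq}, with $g$ strictly differentiable and metrically regular and with $p$ larger than the number of parameters, this gives an error bound with control of the energy, a filling inequality and a tangent cone formula (Theorem \ref{thm:main}). It also gives an implicit function theorem (Theorem \ref{thm:ift}). With two parameters, all these conclusions fail in every space that contains $L^2([0,1];\E)$ for some non-UMD space $\E$ (Theorems \ref{thm:counter} and \ref{thm:char}).

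For linear $g$, Sobolev lifting is an easy consequence of the boundedness of the Riesz transforms. The difficulty is the nonlinear fixed point problem, which is neither compact nor contractive in the Sobolev norm. We add an artificial time variable, lift in a way that depends only on the past, and solve a delayed equation. We then let the delay vanish along adaptively chosen times at which the energy is small. The use of a delay goes back to Tonelli's proof of Peano's theorem. The linear estimate we need is the maximal regularity of the Poisson semigroup, whose link with UMD is due to Coulhon and Lamberton \cite{CL}. The converse uses a theorem of Geiss, Montgomery-Smith and Saksman \cite{GMS}, and a signed area obstruction of the kind familiar from the Heisenberg group (cf.\ \cite{WY}).

Section 2 collects notation and known facts. Section 3 proves the fixed point result. Section 4 contains the main theorems and two examples.

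\section{Preliminaries}

All Banach spaces are real. We write $\mathbf B(\bar x,\delta)$ for an open ball, $\dist(x,A)$ for the distance to a set and $[t]_+=\max\{t,0\}$. The \emph{Bouligand tangent cone} $\TB(A,\bar x)$ consists of the limits of sequences $h_j$ such that $\bar x+t_jh_j\in A$ for some $t_j\downarrow0$. A map $g$ is \emph{strictly differentiable} at $\bar x$ if the Lipschitz constant of $g-\nabla g(\bar x)$ on $\mathbf B(\bar x,\delta)$ tends to $0$ with $\delta$. Every $C^1$ map has this property. Inequality \eqref{ineq} has a \emph{local error bound} at $\bar x\in\cS$ if, for some $\tau>0$,
\begin{equation}\label{eb}
\dist(x,\cS)\le\tau[f(g(x))]_+\quad\text{for all $x$ near }\bar x .
\end{equation}

Throughout, $k\ge1$ and $1<p<\infty$. We denote by $\D$ the open unit ball of $\R^k$, and by $\Omega\subset\R^k$ a bounded open set with smooth boundary. On the Bochner--Sobolev spaces $W^{1,p}$ we use
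\[
\|Du\|_p:=\sum_{j=1}^k\|\partial_ju\|_p,\qquad \|u\|_{1,p}:=\|u\|_p+\|Du\|_p .
\]
As usual, $W_0^{1,p}$ is the closure of the smooth compactly supported maps. If $p>k$, then by Morrey's inequality every $u\in W^{1,p}(\Omega;\X)$ is continuous on the closure of $\Omega$, with $\sup\|u\|\le C\|u\|_{1,p}$. In this case $W^{1,p}(\Omega;A)$ denotes the set of such maps with values in a closed set $A$. The letter $C$ stands for constants that may change from line to line.

For reflexive target spaces, $W^{1,p}$ is reflexive and is characterized by bounded difference quotients; see \cite[Section 2.5]{HNVW}. Two consequences will be used. Closed balls of $W^{1,p}$ are closed in $L^p$. Also, a Lipschitz map $h$ between reflexive spaces preserves local Sobolev regularity, and
\begin{equation}\label{chain}
\|\partial_j(h\circ u)\|_p\le\Lip(h)\,\|\partial_ju\|_p .
\end{equation}

A Banach space $\E$ is \emph{UMD} if martingale difference sequences in $L^2(\E)$ are unconditional. Examples are the spaces $L^q$ and $W^{m,q}$ and the Schatten classes, for $1<q<\infty$. UMD spaces are reflexive. The class is stable under isomorphisms, quotients, finite products and $\E\mapsto L^2([0,1];\E)$ \cite[Chapter 4]{HNVW}. Part (i) of the next lemma is in \cite[Chapter 5]{HNVW}, and part (ii) is contained in \cite[Theorem 3.1 and Lemma 2.2]{GMS}.

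\begin{lemma}\label{lem:umd}
{\rm(i)} If $\E$ is UMD, then the Riesz transforms, with symbols $i\xi_j/|\xi|$, are bounded on $L^p(\R^d;\E)$ for every $d$.

{\rm(ii)} If $\E$ is not UMD, then $\partial_1^2\Delta^{-1}$ is unbounded, in the norm of $L^2(\T^2;\E)$, on the $\E$-valued trigonometric polynomials of mean zero.
\end{lemma}

We also need the Bartle--Graves theorem in the following form; see \cite{BG} and \cite[Chapter 1]{BL}.

\begin{lemma}\label{lem:BG}
Every bounded linear surjection $Q:\X\to\Y$ has a continuous right inverse $\sigma$ with $\|\sigma(y)\|\le C\|y\|$ for all $y\in\Y$.
\end{lemma}

\section{Metric regularity and causal liftings}

This section develops a substitute for the Graves iteration. We begin with the two notions involved.

\begin{definition}
A map $g:\X\to\Y$ is \emph{metrically regular} at $\bar x$ if there is $\kappa>0$ such that $\dist(x,g^{-1}(y))\le\kappa\|g(x)-y\|$ for all $(x,y)$ near $(\bar x,g(\bar x))$.
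\end{definition}

If $g$ is strictly differentiable at $\bar x$, this holds exactly when $\nabla g(\bar x)$ is surjective \cite{DR,Iof}.

Let $\lambda\ge1$. For $w\in L^p(\R^k;\E)$ put
\[
N_\lambda(w):=\lambda\|w\|_p+\|Dw\|_p ,
\]
with $N_\lambda(w)=+\infty$ if $w\notin W^{1,p}$. We regard the elements of $\cW(\E):=W^{1,p}(\R\times\R^k;\E)$ as continuous curves $t\mapsto u(t)\in L^p(\R^k;\E)$, and we use the norm
\[
\tn u:=\Big(\int_\R\|u'(t)\|_p^p\,dt\Big)^{1/p}+\Big(\int_\R N_\lambda(u(t))^p\,dt\Big)^{1/p}.
\]
By H\"older's inequality,
\begin{equation}\label{holder}
\|u(t)-u(s)\|_p\le\tn u\,|t-s|^{1-1/p}.
\end{equation}

\begin{definition}
A map $\Lambda$ between spaces of functions of $t$ is \emph{causal} if, for every $a\in\R$, the equality $y=\tilde y$ on $(-\infty,a]$ implies $\Lambda y=\Lambda\tilde y$ on $(-\infty,a]$.
\end{definition}

The next proposition is the main tool of the paper. The map $H$ in it is not assumed to be continuous for the norm $N_\lambda$.

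\begin{proposition}\label{prop:fix}
Let $\X$ be UMD and let $Q:\X\to\Y$ be a bounded linear surjection. There is $K>0$, depending only on $Q$, $k$ and $p$, with the following property. Let $\lambda\ge1$ and $b>0$, and suppose that $H:L^p(\R^k;\X)\to L^p(\R^k;\Y)$ satisfies
\begin{equation}\label{H}
\|H(w)-H(\tilde w)\|_p\le\frac1{4K}\|w-\tilde w\|_p,\qquad N_\lambda(H(w))\le\frac1{4K}N_\lambda(w)+b
\end{equation}
for all $w,\tilde w$. Then there is $w$ such that $Qw=H(w)$ and $N_\lambda(w)\le16Kb$.
\end{proposition}

The proof uses two lemmas, both under the assumptions of the proposition. The first one determines $K$.

\begin{lemma}\label{lem:causal}
There is $K>0$ such that, for every $\lambda\ge1$, there is a causal map $\Lambda:\cW(\Y)\to\cW(\X)$ with
\[
Q\Lambda y=y\quad\text{and}\quad\tn{\Lambda y}\le K\tn y\qquad\text{for all }y\in\cW(\Y).
\]
\end{lemma}

\begin{proof}
Let $\E$ be $\X$ or $\Y$. Both are UMD. Let $\zeta=(\tau,\xi)\in\R\times\R^k$ be the Fourier variable, and let $|D|$ be the multiplier with symbol $|\xi|$. Since $|D|$ is a sum of Riesz transforms applied to the derivatives $\partial_j$, the operator
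\[
L:=\partial_t+\lambda+|D|:\ \cW(\E)\to L^p(\R^{1+k};\E)
\]
satisfies $\|Lu\|_p\le C\tn u$. With $P_s$ the Poisson kernel of $\R^k$, define
\[
(\Gamma F)(t):=\int_0^\infty e^{-\lambda s}P_s*F(t-s)\,ds .
\]
Both $L$ and $\Gamma$ are causal. The symbol of $\Gamma$ is $(i\tau+\lambda+|\xi|)^{-1}$, and $\lambda\|\Gamma F\|_p\le\|F\|_p$ because $\|P_s\|_1=1$.

Let $F\in C_c^\infty\otimes\E$ and $u=\Gamma F$. Then $(\partial_t+|D|)u=F-\lambda u$. Hence the derivative of $u$ in the $l$th of the $1+k$ variables is obtained from $F-\lambda u$ by the multiplier
\[
\frac{i\zeta_l}{i\tau+|\xi|}=\frac{\zeta_l\tau}{|\zeta|^2}+\sum_{j=1}^k\frac{i\xi_j}{|\xi|}\,\frac{\zeta_l\xi_j}{|\zeta|^2}.
\]
This is a sum of products of Riesz transforms of $\R^{1+k}$ and of $\R^k$. So Lemma \ref{lem:umd}(i) gives $\tn{\Gamma F}\le C\|F\|_p$, with $C$ independent of $\lambda$. By density the estimate holds for all $F\in L^p$. The identity $\Gamma Lu=u$ holds on $C_c^\infty\otimes\E$, and therefore on $\cW(\E)$.

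Take $\sigma$ from Lemma \ref{lem:BG} and put $\Lambda y:=\Gamma(\sigma\circ Ly)$. This map is causal and satisfies the required bound. Since $Q$ commutes with $\Gamma$, we have $Q\Lambda y=\Gamma Ly=y$.
\end{proof}

We call a Lipschitz function $\theta:\R\to\R$ a \emph{retardation} if $1\le\theta'\le2$ almost everywhere and $\inf_t(t-\theta(t))>0$.

\begin{lemma}\label{lem:delay}
Let $H$ satisfy \eqref{H} and put $M:=16Kb$. To each retardation $\theta$ one can assign $u_\theta\in\cW(\X)$ in such a way that:
\begin{itemize}
\item[\rm(i)] $\tn{u_\theta}\le M$;
\item[\rm(ii)] $Qu_\theta(t)=H\big(u_\theta(\theta(t))\big)$ for every $t\in[0,2]$;
\item[\rm(iii)] if $\theta=\tilde\theta$ on $(-\infty,s]$, then $u_\theta=u_{\tilde\theta}$ on $(-\infty,s]$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\chi(t):=[1-\dist(t,[0,2])]_+$, which is supported in $[-1,3]$. For $u\in\cW(\X)$ put
\[
y_u(t):=\chi(t)H\big(u(\theta(t))\big),\qquad T_\theta u:=\Lambda y_u .
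\]
Write $\varepsilon=1/(4K)$. Since $\theta'\ge1$, the function $t\mapsto N_\lambda(H(u(\theta(t))))$ has norm at most $\varepsilon\|N_\lambda(u)\|_{L^p(\R)}+4b$ in $L^p(-1,3)$. This bounds the second term of $\tn{y_u}$. As $\lambda\ge1$, it also bounds the part of $y_u'$ that contains $\chi'$. The other part of $y_u'$ has norm at most $2\varepsilon\|u'\|_p$, by \eqref{chain} and $1\le\theta'\le2$. Hence $y_u\in\cW(\Y)$ and
\[
\tn{T_\theta u}\le K\big(2\varepsilon\tn u+8b\big)=\tfrac12\tn u+\tfrac12M .
\]
So all the iterates $u^0:=0$, $u^{m+1}:=T_\theta u^m$ satisfy $\tn{u^m}\le M$.

Let $d:=\inf_t(t-\theta(t))>0$. If $u=\tilde u$ on $(-\infty,a]$, then $T_\theta u=T_\theta\tilde u$ on $(-\infty,a+d]$, because $\Lambda$ is causal. If moreover $a\ge3$, then $T_\theta u=T_\theta\tilde u$ everywhere. Since $\Lambda0=0$, we have $u^1=u^0$ on $(-\infty,-1]$. By induction, $u^{m+1}=u^m$ on $(-\infty,-1+md]$, and so the sequence is eventually constant. Let $u_\theta$ be its final value. Then $u_\theta=T_\theta u_\theta$, which gives (i) and (ii).

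If $\theta=\tilde\theta$ on $(-\infty,s]$, the two sequences of iterates agree on $(-\infty,s]$, by induction and causality. This proves (iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fix}]
We construct retardations $\theta_n$ and times $a_n\le s_n<a_{n+1}$ such that $\theta_n(t)=t-2^{-n}$ for $t\ge a_n$. Start with $\theta_0(t)=t-1$ and $a_0=0$. Given $\theta_n$ and $a_n$, write $u_n:=u_{\theta_n}$ and put
\[
s_n:=\min\{t\ge a_n:\ N_\lambda(u_n(t))\le M\}.
\]
This minimum exists. Indeed, the set $\{t:N_\lambda(u_n(t))>M\}$ is open, because $N_\lambda$ is lower semicontinuous on $L^p$. It has measure at most $1$, by Lemma \ref{lem:delay}(i).

Let $a_{n+1}:=s_n+2^{-n-1}$. Let $\theta_{n+1}$ agree with $\theta_n$ on $(-\infty,s_n]$, have slope $2$ on $[s_n,a_{n+1}]$, and have slope $1$ afterwards. Then $\theta_{n+1}$ is a retardation, and $\theta_{n+1}(t)=t-2^{-n-1}$ for $t\ge a_{n+1}$.

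By Lemma \ref{lem:delay}(iii),
\begin{equation}\label{agree}
u_n=u_j\quad\text{on }(-\infty,s_j]\qquad\text{whenever }j\le n .
\end{equation}
Thus the single curve $u_n$ satisfies $N_\lambda(u_n(t))>M$ on each of the disjoint intervals $[a_j,s_j)$, $j\le n$. Their total length is at most $1$, and therefore
\[
s_n=\sum_{j\le n}(s_j-a_j)+\sum_{j<n}2^{-j-1}\le2 .
\]
In particular, the increasing sequence $(s_n)$ converges.

Put $w_n:=u_n(s_n)$, so that $N_\lambda(w_n)\le M$. For $j\le n$, \eqref{agree} and \eqref{holder} give
\[
\|w_n-w_j\|_p=\|u_n(s_n)-u_n(s_j)\|_p\le M(s_n-s_j)^{1-1/p}.
\]
Hence $(w_n)$ converges in $L^p$ to some $w$ with $N_\lambda(w)\le M$. Finally, by Lemma \ref{lem:delay}(ii),
\[
\|Qw_n-H(w_n)\|_p=\big\|H(u_n(s_n-2^{-n}))-H(u_n(s_n))\big\|_p\le\frac M{4K}\,2^{-n(1-1/p)}.
\]
Letting $n\to\infty$, we obtain $Qw=H(w)$.
\end{proof}

\begin{remark}
Constant delays would give approximate solutions with bounded energy, but these need not have an $L^p$-convergent subsequence. The times $s_n$ place all the approximate solutions on one H\"older curve over a bounded interval. This is what replaces compactness.
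\end{remark}

\section{Main results}

We first prove a Lyusternik--Graves theorem for Sobolev maps. We then apply it to composite-convex inequalities and to implicit functions, and finally we prove the converse.

\begin{theorem}\label{thm:LG}
Let $\X$ be UMD, let $Q:\X\to\Y$ be a bounded linear surjection, and let $1<p<\infty$. There are $\varepsilon_0,C>0$, depending only on $Q$, $\Omega$ and $p$, with the following property. Let $g:\X\to\Y$ satisfy $\Lip(g-Q)\le\varepsilon\le\varepsilon_0$. Let $u\in W^{1,p}(\Omega;\X)$ and $y\in W^{1,p}(\Omega;\Y)$, and put $r:=y-g\circ u$. Then there is $v\in W^{1,p}(\Omega;\X)$ such that
\begin{equation}\label{LG}
g\circ v=y,\qquad\|v-u\|_p\le C\|r\|_p,\qquad\|v-u\|_{1,p}\le C\big(\|r\|_{1,p}+\varepsilon\|Du\|_p\big).
\end{equation}
If $r\in W^{1,p}_0(\Omega;\Y)$, then $v$ can be chosen with $v-u\in W_0^{1,p}(\Omega;\X)$.
\end{theorem}

\begin{proof}
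We use a linear operator $J$ from maps on $\Omega$ to maps on $\R^k$, and a linear operator $R$ in the opposite direction. Let $\varrho$ be the reflection across $\partial\Omega$ in a tubular neighborhood. Let $\beta$ be a smooth cutoff supported in this neighborhood and equal to $1$ near $\partial\Omega$.

For the first assertion, $J\psi$ equals $\psi$ on $\Omega$ and $\beta\,(\psi\circ\varrho)$ outside, and $R$ is the restriction to $\Omega$. For the second, $J$ is the extension by zero and $Rw:=(w-\beta\,(w\circ\varrho))|_\Omega$. In both cases $RJ$ is the identity, and $J$ and $R$ commute with $Q$ and are bounded on $L^p$. They are also bounded between $W^{1,p}(\R^k)$ and $W^{1,p}(\Omega)$ in the first case, and between $W^{1,p}(\R^k)$ and $W^{1,p}_0(\Omega)$ in the second. Hence they are bounded for $N_\lambda$, uniformly in $\lambda\ge1$.

We may assume $r\ne0$. Put $h:=Q-g$,
\[
\nu:=\|r\|_{1,p}+\varepsilon\|Du\|_p,\qquad\lambda:=\nu/\|r\|_p\ge1,
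\]
and
\[
H(w):=J\big[r+h\circ(u+Rw)-h\circ u\big].
\]
In the second case, the bracket lies in $W_0^{1,p}$ whenever $w\in W^{1,p}$. To see this, approximate $Rw$ by compactly supported maps $\psi_j$. The maps $h\circ(u+\psi_j)-h\circ u$ have compact support, are bounded in $W^{1,p}$ and converge in $L^p$, so reflexivity applies.

The map $H$ is $C\varepsilon$-Lipschitz on $L^p$, and \eqref{chain} gives
\[
N_\lambda(H(w))\le C\big(\lambda\|r\|_p+\|Dr\|_p+2\varepsilon\|Du\|_p+\varepsilon N_\lambda(w)\big)\le C\varepsilon N_\lambda(w)+C\nu .
\]
So if $\varepsilon_0$ is small, Proposition \ref{prop:fix} yields $w$ with $Qw=H(w)$ and $N_\lambda(w)\le C\nu$. Let $v:=u+Rw$. Applying $R$ to the equation gives $Q(v-u)=r+h\circ v-h\circ u$, that is, $g\circ v=y$. Both estimates follow from $\lambda\|v-u\|_p+\|D(v-u)\|_p\le C\nu$.
\end{proof}

\begin{remark}\label{rem:notlip}
Theorem \ref{thm:LG} does not follow by applying the classical theorem in $W^{1,p}$. Let $g(x)=x+|x|^{3/2}$ near $0\in\R$. If $c>0$ is a small constant and $\sup|u|\le c/100$, then $\|g\circ(u+c)-g\circ u\|_{1,p}\ge\sqrt c\,\|Du\|_p$. Taking $u$ rapidly oscillating shows that $u\mapsto g\circ u$ is not Lipschitz on any neighborhood of $0$.
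\end{remark}

We now turn to inequality \eqref{ineq}. From here on, $g:\X\to\Y$ is continuous, and $f:\Y\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. Thus $S_f:=\{f\le0\}$ is closed and convex, and $\cS=g^{-1}(S_f)$.

\begin{theorem}\label{thm:main}
Let $\X$ be UMD, let $g$ be strictly differentiable and metrically regular at $\bar x\in\cS$, and let $k<p<\infty$.
\begin{itemize}
\item[\rm(i)] Inequality \eqref{ineq} has a local error bound at $\bar x$ if and only if there are $C,\delta>0$ such that every $u\in W^{1,p}(\D;\X)$ with $\|u-\bar x\|_{1,p}\le\delta$ admits $v\in W^{1,p}(\D;\cS)$ with
\begin{equation}\label{seb}
\|v-u\|_p\le C\big\|[f\circ g\circ u]_+\big\|_p\quad\text{and}\quad\|Dv\|_p\le C\|Du\|_p .
\end{equation}
\item[\rm(ii)] There are $C,\delta>0$ such that every map $\gamma:\partial\D\to\cS\cap\mathbf B(\bar x,\delta)$ with $\Lip(\gamma)\le\delta$ extends to some $v\in W^{1,p}(\D;\cS)$ with $\|Dv\|_p\le C\Lip(\gamma)$.
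\item[\rm(iii)] In the Banach space $W^{1,p}(\D;\X)$, with $\bar x$ viewed as a constant map,
\[
\TB\big(W^{1,p}(\D;\cS),\bar x\big)=W^{1,p}\big(\D;\TB(\cS,\bar x)\big).
\]
\end{itemize}
\end{theorem}

For $k=2$, part (ii) is a local quadratic isoperimetric inequality. A closed curve in $\cS$ near $\bar x$, of small length $\ell$, bounds a disc $v$ in $\cS$ with $\int_\D\|\partial_1v\|\,\|\partial_2v\|\le C\ell^2$.

The proof relies on the following local form of Theorem \ref{thm:LG}.

\begin{lemma}\label{lem:local}
Let $\X$ be UMD, let $g$ be strictly differentiable and metrically regular at $\bar x$, and let $k<p<\infty$. There are $C,\delta_0>0$ and numbers $\varepsilon(\delta)$, tending to $0$ with $\delta$, with the following property. If $\delta\le\delta_0$, $\|u-\bar x\|_{1,p}\le\delta$ and $\|y-g(\bar x)\|_{1,p}\le\delta$, then the conclusions of Theorem \ref{thm:LG} hold with $\varepsilon=\varepsilon(\delta)$.
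\end{lemma}

\begin{proof}
Let $Q:=\nabla g(\bar x)$. Let $\Pi$ be the radial retraction onto the closed ball of center $\bar x$ and radius $\sqrt\delta$, which is $2$-Lipschitz. The map $\tilde g:=Q+(g-Q)\circ\Pi$ agrees with $g$ on this ball, and $\varepsilon(\delta):=\Lip(\tilde g-Q)$ tends to $0$. Apply Theorem \ref{thm:LG} to $\tilde g$. By Morrey's inequality and \eqref{LG}, the values of $u$ and $v$ lie within $C\delta$ of $\bar x$. For small $\delta$ they lie in the ball where $\tilde g=g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\rho_s$, $0<s\le\frac12$, be standard nonnegative mollifiers. We extend each $w\in W^{1,p}(\D;\Y)$ to $\frac32\D$ by reflection across $\partial\D$. If $c:\frac32\D\to\Y$ is a simple function, then on $\D$ we have the usual estimates
\begin{equation}\label{moll}
\begin{gathered}
\|(c-w)*\rho_s\|_p+s\|D((c-w)*\rho_s)\|_p\le C\|c-w\|_{L^p(\frac32\D)},\\
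\|w*\rho_s-w\|_p+s\|D(w*\rho_s)\|_p\le Cs\|Dw\|_p .
\end{gathered}
\end{equation}
If $c$ takes its values in a convex set, then so does $c*\rho_s$.

(i) Applying \eqref{seb} to constant maps $u$ gives \eqref{eb}. Conversely, assume \eqref{eb}, and let $\|u-\bar x\|_{1,p}\le\delta$ with $\delta$ small. Put
\[
a:=\|\dist(u,\cS)\|_p,\qquad e:=\|Du\|_p .
\]
Then $a\le\tau\|[f\circ g\circ u]_+\|_p$. So it suffices to find $v\in W^{1,p}(\D;\cS)$ with $\|v-u\|_p\le Ca$ and $\|Dv\|_p\le Ce$.

If $a=0$, take $v=u$. Suppose next that $a>0$ and $a\ge e/2$. By Poincar\'e's inequality, the mean $\bar u$ of $u$ satisfies $\|u-\bar u\|_p\le Ca$. Hence $\dist(\bar u,\cS)\le Ca$, and a constant map $v$ will do.

It remains to consider $0<a<e/2$. Let $w:=g\circ u$ and $s:=a/e$. Since $g$ is Lipschitz near $\bar x\in\cS$, we have $\|\dist(w,S_f)\|_p\le Ca$ and $\|Dw\|_p\le Ce$. As $w$ is uniformly continuous, there is a simple function $c:\frac32\D\to S_f$ with $\|c-w\|_{L^p(\frac32\D)}\le Ca$. Then $y:=c*\rho_s$ takes its values in $S_f$, and \eqref{moll} gives
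\[
\|y-w\|_p\le Ca,\qquad\|y-w\|_{1,p}\le Ce .
\]
Lemma \ref{lem:local} provides $v$ with $g\circ v=y$, $\|v-u\|_p\le Ca$ and $\|v-u\|_{1,p}\le Ce$. This $v$ has the required properties.

(ii) Fix $z_0\in\partial\D$. For $z\in\partial\D$ and $0\le t\le1$, put
\[
u(tz):=(1-t)\gamma(z_0)+t\gamma(z),\qquad y(tz):=(1-t)g(\gamma(z_0))+tg(\gamma(z)).
\]
Both maps have Lipschitz constant at most $C\Lip(\gamma)$, and $y$ takes its values in $S_f$. The residual $r=y-g\circ u$ is Lipschitz and vanishes on $\partial\D$. So $r\in W_0^{1,p}$ and $\|r\|_{1,p}\le C\Lip(\gamma)$. Lemma \ref{lem:local}, with zero boundary values, gives the extension.

(iii) The inclusion $\subseteq$ holds because convergence in $W^{1,p}$ implies uniform convergence. For the other one, let $w\in W^{1,p}(\D;\TB(\cS,\bar x))$, $Q:=\nabla g(\bar x)$ and $\eta>0$. By differentiability, $Qw$ takes its values in the closure of the convex cone $\R_+(S_f-g(\bar x))$.

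First choose $s$ with $\|(Qw)*\rho_s-Qw\|_{1,p}<\eta$. Then use \eqref{moll} to choose a simple function $c$, with values in this cone, such that $\|c*\rho_s-Qw\|_{1,p}<\eta$. For small $t>0$, the map $y_t:=g(\bar x)+t\,c*\rho_s$ takes its values in $S_f$. Put $u_t:=\bar x+tw$. Strict differentiability and \eqref{chain} give
\[
\|y_t-g\circ u_t\|_{1,p}\le t\eta+o(t).
\]
By Lemma \ref{lem:local}, the distance in $W^{1,p}$ from $u_t$ to $W^{1,p}(\D;\cS)$ is at most $Ct\eta+o(t)$. Since $\eta$ is arbitrary, this distance is $o(t)$.
\end{proof}

The same lemma yields an implicit function theorem in which the kernel need not be complemented.

\begin{theorem}\label{thm:ift}
Let $\X$ be UMD and $k<p<\infty$. Let $\Phi:\R^k\times\X\to\Y$ be strictly differentiable at $(0,\bar x)$, with $\Phi(0,\bar x)=0$ and $\nabla_x\Phi(0,\bar x)$ surjective. Let $A:\R^k\to\X$ be any linear map such that $\nabla\Phi(0,\bar x)(z,Az)=0$ for all $z$. Then there are $t_0>0$ and $x(\cdot)\in W^{1,p}(t_0\D;\X)$ such that
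\[
\Phi(z,x(z))=0\ \text{ on }t_0\D\qquad\text{and}\qquad x(z)=\bar x+Az+o(|z|).
\]
\end{theorem}

\begin{proof}
Consider the rescaled equation
\begin{equation}\label{resc}
\Phi(tz,\bar x+t\xi(z))=0 .
\end{equation}
Suppose that $u_t\to A$ in $W^{1,p}(\Omega;\X)$ as $t\downarrow0$. Apply Lemma \ref{lem:local} to the map $(z,x)\mapsto(z,\Phi(z,x))$, with initial family $z\mapsto(tz,\bar x+tu_t(z))$ and target $z\mapsto(tz,0)$. By strict differentiability the residual is $o(t)$ in $W^{1,p}$. So for small $t$ we obtain solutions of \eqref{resc} on $\Omega$ that converge to $A$ in $W^{1,p}$. If $u_t$ already solves \eqref{resc} near $\partial\Omega$, they can be chosen equal to $u_t$ on $\partial\Omega$.

Use this first with $\Omega=2\D$ and $u_t=A$, and call the solutions $\xi_t$. Use it next on the annulus $O:=\{\frac12<|z|<1\}$ with
\[
u_t(z):=\beta(z)\xi_t(z)+(1-\beta(z))\tfrac12\xi_{t/2}(2z).
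\]
Here $\beta$ is smooth, equal to $1$ near $|z|=1$ and equal to $0$ near $|z|=\frac12$. Call the resulting solutions $\eta_t$.

For $t=2^{-j}t_0$, $j\ge0$, define $x(z):=\bar x+t\eta_t(z/t)$ on the closure of $tO$, and let $x(0):=\bar x$. Adjacent definitions agree on their common sphere. Since $\eta_t\to A$ uniformly, $x(z)=\bar x+Az+o(|z|)$. Finally, $\sum_tt^k\|D\eta_t\|_p^p<\infty$, so the continuous map $x(\cdot)$ belongs to $W^{1,p}$.
\end{proof}

We now show that the UMD assumption is needed.

\begin{theorem}\label{thm:counter}
Let $k=2$ and $2<p<\infty$. Suppose that $\X$ contains an isomorphic copy of $L^2([0,1];\E)$, where $\E$ is not UMD. Then there are a Banach space $\Y$, a $C^1$ map $g:\X\to\Y$, a bounded linear map $P:\X\to\R^2$ and a point $\bar x\in\cS:=g^{-1}(0)$ such that:
\begin{itemize}
\item[\rm(i)] $(\nabla g(\bar x),P)$ maps $\X$ onto $\Y\times\R^2$, and $\dist(x,g^{-1}(y))\le C\|g(x)-y\|$ for all $x$ and $y$;
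\item[\rm(ii)] $\det D(P\circ v)=0$ almost everywhere, for every $v\in W^{1,p}(\D;\cS)$.
\end{itemize}
With $f=\|\cdot\|$, each of the three conclusions of Theorem \ref{thm:main} fails at $\bar x$. The conclusion of Theorem \ref{thm:ift} fails for $\Phi(z,x)=(g(x),P(x-\bar x)-z)$.
\end{theorem}

The construction is built from the following lemma. Let $\G:=L^2(O(2)\times\T^2;\E)$, where both groups carry their Haar probability measures.

\begin{lemma}\label{lem:block}
Suppose that $\E$ is not UMD. There are arbitrarily large numbers $\mu$ for which one can find a closed subspace $N\subset\G$ and smooth maps
\[
w:\R^2\to\G,\qquad W:\R^2\to\mathcal L(\R^2,\G),\qquad U_1,U_2:\R^2\to\G^*,
\]
all bounded in norm by $1$, with the following properties. Write $\dv U:=\partial_1U_1+\partial_2U_2$. For every $z\in\R^2$:
\begin{itemize}
\item[\rm(i)] the range of $W(z)-\nabla w(z)$ lies in $N$;
\item[\rm(ii)] $\dv U(z)$ vanishes on $N$;
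\item[\rm(iii)] $\langle\dv U(z),w(z)\rangle=-\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:umd}(ii) and duality, there are trigonometric polynomials $F:\T^2\to\E$, of mean zero, and $F^*:\T^2\to\E^*$, both of $L^2$ norm at most $1$, for which
\[
\mu:=\int_{\T^2}\langle F^*,\partial_1^2\Delta^{-1}F\rangle
\]
is as large as we wish. Put $\alpha:=\partial_1\Delta^{-1}F$, $\beta:=\partial_2\Delta^{-1}F$ and $\nabla^\perp:=(\partial_2,-\partial_1)$. Then
\begin{equation}\label{hodge}
(F,0)=\nabla\alpha+\nabla^\perp\beta .
\end{equation}
Replacing $F,F^*$ by $F(m\,\cdot),F^*(m\,\cdot)$, with $m$ a positive integer, preserves $\mu$ and divides $\|\alpha\|_2$ by $m$. So we may assume $\|\alpha\|_2\le1$.

For $r=(r_{ij})\in O(2)$, $s\in\T^2$, $\eta\in\R^2$ and $\psi\in\G$, define
\begin{gather*}
w(z)(r,s):=\alpha(s+rz),\qquad(W(z)\eta)(r,s):=(r\eta)_1F(s+rz),\\
\langle U_j(z),\psi\rangle:=\iint r_{1j}\,\langle F^*(s+rz),\psi(r,s)\rangle\,ds\,dr .
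\end{gather*}
These maps are smooth and bounded by $1$. The rows of $r$ are orthonormal, so
\[
\langle\dv U(z),\psi\rangle=\iint\langle\partial_1F^*(s+rz),\psi(r,s)\rangle\,ds\,dr .
\]
Integration by parts gives (iii). Let $N:=\bigcap_{z'}\ker\dv U(z')$. Then (ii) holds.

To prove (i), put $c(t):=\int\langle\partial_1F^*(s),\beta(s+t)\rangle\,ds$ for $t\in\R^2$. By \eqref{hodge},
\[
\big\langle\dv U(z'),(W(z)-\nabla w(z))\eta\big\rangle=\int_{O(2)}\nabla^\perp c\big(r(z-z')\big)\cdot r\eta\;dr=\nabla^\perp\tilde c(z-z')\cdot\eta,
\]
where $\tilde c(t):=\int_{O(2)}\det(r)\,c(rt)\,dr$. Multiplying $r$ on the right by a reflection that fixes $t$ shows that $\tilde c(t)=-\tilde c(t)$. Hence $\tilde c\equiv0$, which proves (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
For each $m\ge1$, take $N_m,w_m,W_m,U^m$ from Lemma \ref{lem:block} with $\mu_m\ge4^m$. By splitting $[0,1]$ into countably many intervals, we see that $\X$ has a closed subspace $\X_0$ isomorphic to $\R^2\oplus\ell_2(\G)$. We write its elements as $(z,(\psi_m))$. Let $P:\X\to\R^2$ be a bounded linear extension of the coordinate $z$. Let $Q$ be the quotient map from $\X$ onto $\Y:=\X/N$, where
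\[
N:=\{(z,(\psi_m))\in\X_0:\ \psi_m\in N_m\text{ for all }m\}.
\]
Define
\[
n(z):=Q\big(0,(2^{-m}w_m(z))\big),\qquad g(x):=Qx-n(Px),\qquad\bar x:=\big(0,(2^{-m}w_m(0))\big).
\]
By Lemma \ref{lem:block}(i), the derivative of the $m$th term of $n$ can be computed with $W_m$ in place of $\nabla w_m$. So it has norm at most $C2^{-m}$. Hence $n$ and $g$ are $C^1$.

Since $\R^2\oplus\{0\}\subset N$, the operator $Q$ maps $\ker P$ onto $\Y$. Also, $g(x+x')=g(x)+Qx'$ for $x'\in\ker P$. These two facts and the open mapping theorem give (i).

The set $\cS$ consists of the points $(z,(\psi_m))\in\X_0$ with $\psi_m-2^{-m}w_m(z)\in N_m$ for all $m$. By Lemma \ref{lem:block}(ii) and (iii), these points satisfy
\begin{equation}\label{pair}
\langle\dv U^m(z),\psi_m\rangle=-2^{-m}\mu_m .
\end{equation}
For smooth maps $\zeta:\D\to\R^2$ and $\psi:\D\to\G$, consider the one-form
\[
\omega:=\langle U^m_1(\zeta),\psi\rangle\,d\zeta_2-\langle U_2^m(\zeta),\psi\rangle\,d\zeta_1 .
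\]
Its differential is
\[
d\omega=\langle\dv U^m(\zeta),\psi\rangle\,d\zeta_1\wedge d\zeta_2+\langle U_1^m(\zeta),d\psi\rangle\wedge d\zeta_2-\langle U_2^m(\zeta),d\psi\rangle\wedge d\zeta_1 .
\]
Let $\chi\in C_c^\infty(\D)$. From $\int\chi\,d\omega=-\int d\chi\wedge\omega$ and $\|U_j^m\|\le1$, we get
\begin{equation}\label{stokes}
\Big|\int_\D\chi\,\langle\dv U^m(\zeta),\psi\rangle\det D\zeta\Big|\le C_\chi\|\psi\|_{1,2}\|D\zeta\|_2 ,
\end{equation}
with $C_\chi$ independent of $m$. By mollification, \eqref{stokes} extends to continuous maps $\zeta,\psi$ of class $W^{1,2}$.

Now let $v\in W^{1,p}(\D;\cS)$. Apply \eqref{stokes} with $\zeta=P\circ v$ and with $\psi$ the $m$th coordinate of $v$. By \eqref{pair}, the numbers $2^m|\int\chi\det D\zeta|$ are bounded independently of $m$. So the integral vanishes for every $\chi$, which proves (ii).

It remains to check that the four conclusions fail. By (i), there is a linear map $A:\R^2\to\X$ with $\nabla g(\bar x)A=0$ and $PA=I$. Then $g(\bar x+tAz)=o(t)$ uniformly in $z\in\D$. By (i) again, $A$ takes its values in $\TB(\cS,\bar x)$, and the inequality $\|g(x)\|\le0$ has an error bound.

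Suppose that Theorem \ref{thm:main}(i) or (iii) held. Applied to $\bar x+tA$, or to $A$, it would give $t_j\downarrow0$ and $v_j\in W^{1,p}(\D;\cS)$ such that $P\circ v_j/t_j$ converges weakly in $W^{1,p}$ to the identity. This contradicts (ii), by the weak continuity of Jacobians. An implicit function as in Theorem \ref{thm:ift} would take its values in $\cS$ and satisfy $Px(z)=z$. This also contradicts (ii).

Finally, let $\sigma:\Y\to\ker P$ be a right inverse of $Q$ as in Lemma \ref{lem:BG}. For $0\le s\le2\pi$, put $z(s):=t(\cos s,\sin s)$ and $y(s):=n(z(s))-n(0)$, and define
\[
\gamma(s):=\bar x+(z(s),0)+\sigma(y(0))+\int_0^s\sigma(y')-\frac s{2\pi}\int_0^{2\pi}\sigma(y').
\]
This is a closed curve with $P\gamma(s)=z(s)$ and $Q\gamma(s)=n(z(s))$, so it lies in $\cS$. Its Lipschitz constant and its distance from $\bar x$ are $O(t)$. Any extension $v\in W^{1,p}(\D;\cS)$ would satisfy $\int_\D\det D(P\circ v)=\pi t^2$, contrary to (ii). So Theorem \ref{thm:main}(ii) fails as well.
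\end{proof}

Since $L^2([0,1];\E)$ is UMD whenever $\E$ is, Theorems \ref{thm:main}--\ref{thm:counter} combine into the following characterization.

\begin{theorem}\label{thm:char}
Let $\E$ be a Banach space, $\X=L^2([0,1];\E)$, $k=2$ and $2<p<\infty$. Consider all inequalities \eqref{ineq} on $\X$ with $f$ continuous and convex and $g$ of class $C^1$, at all solutions $\bar x$ where $g$ is metrically regular. The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] $\E$ is UMD;
\item[\rm(ii)] a local error bound always implies the Sobolev error bound of Theorem \ref{thm:main}{\rm(i)};
\item[\rm(iii)] the filling property of Theorem \ref{thm:main}{\rm(ii)} always holds;
\item[\rm(iv)] the tangent cone formula of Theorem \ref{thm:main}{\rm(iii)} always holds;
\item[\rm(v)] the conclusion of Theorem \ref{thm:ift} holds for every $C^1$ map $\Phi$ on $\R^2\times\X$ that satisfies the hypotheses on $\Phi$ stated there.
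\end{itemize}
\end{theorem}

The first example below shows that the correction in \eqref{seb} cannot in general be made by a Lipschitz retraction. The second shows that uniform convexity is no substitute for UMD.

\begin{example}\label{ex1}
Let $\X=L^q[0,1]$ with $1<q<\infty$ and $q\ne2$. It has an uncomplemented closed subspace $N$ \cite{LT}. Let $g$ be the quotient map onto $\X/N$ and let $f=\|\cdot\|$, so that $\cS=N$. No Lipschitz map from a neighborhood of $0$ into $N$ fixes the points of $N$. Otherwise, rescaling and taking a pointwise weak limit along an ultrafilter would give a Lipschitz retraction of $\X$ onto $N$. The reflexive subspace $N$ would then be complemented \cite{Lin}. Nevertheless, Theorem \ref{thm:main} applies to $g$, and to every $C^1$ map with the same value and derivative at $0$.
\end{example}

\begin{example}
There are uniformly convex spaces $\E$ that are not UMD; see \cite{Bou} and \cite[Chapter 4]{HNVW}. For such $\E$, the space $\X=L^2([0,1];\E)$ is uniformly convex. The inequality $\|g(x)\|\le0$ of Theorem \ref{thm:counter} satisfies the hypotheses of \cite[Theorem 4.5]{WTY} and has a global error bound. Yet its solution set contains arbitrarily short closed curves that bound no $W^{1,p}$ disc in it, for any $p>2$.
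\end{example}

\section{Conclusions}

For a composite-convex inequality with a metrically regular inner map, the pointwise theory of error bounds and tangent cones is valid in every Banach space. The corresponding theory for Sobolev families depends on the geometry of the space. It holds in all UMD spaces, with no splitting assumption. Moreover, UMD is the largest class of spaces stable under $\E\mapsto L^2([0,1];\E)$ in which it holds.

Three questions remain open. Our converse concerns spaces that contain $L^2([0,1];\E)$, and we do not know whether every non-UMD space itself carries a counterexample. The local results use $p>k$ to keep the corrected family near $\bar x$, and we do not know whether they have analogues for $p\le k$. Finally, the method does not reach $p=\infty$, so it does not decide whether Lipschitz families can be corrected in $L^q$ for $1<q<\infty$, $q\neq2$.

\begin{thebibliography}{99}

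\bibitem{BG} R.G. Bartle and L.M. Graves, Mappings between function spaces, Trans. Amer. Math. Soc. 72 (1952), 400--413.

\bibitem{BL} Y. Benyamini and J. Lindenstrauss, \emph{Geometric Nonlinear Functional Analysis}, Vol.~1, Amer. Math. Soc., 2000.

\bibitem{Bou} J. Bourgain, Some remarks on Banach spaces in which martingale difference sequences are unconditional, Ark. Mat. 21 (1983), 163--168.

\bibitem{CL} T. Coulhon and D. Lamberton, R\'egularit\'e $L^p$ pour les \'equations d'\'evolution, in: S\'eminaire d'Analyse Fonctionnelle 1984/1985, Publ. Math. Univ. Paris VII 26 (1986), 155--165.

\bibitem{DR} A.L. Dontchev and R.T. Rockafellar, \emph{Implicit Functions and Solution Mappings}, 2nd ed., Springer, 2014.

\bibitem{GMS} S. Geiss, S. Montgomery-Smith and E. Saksman, On singular integral and martingale transforms, Trans. Amer. Math. Soc. 362 (2010), 553--575; arXiv:math/0701516.

\bibitem{Gra} L.M. Graves, Some mapping theorems, Duke Math. J. 17 (1950), 111--114.

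\bibitem{Hof} A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Research Nat. Bur. Standards 49 (1952), 263--265.

\bibitem{HNVW} T. Hyt\"onen, J. van Neerven, M. Veraar and L. Weis, \emph{Analysis in Banach Spaces}, Vol.~I, Springer, 2016.

\bibitem{Iof} A.D. Ioffe, Metric regularity. Theory and applications -- a survey, arXiv:1505.07920.

\bibitem{Kab} W. Kaballo, Lifting theorems for vector valued functions and the $\varepsilon$-tensor product, in: \emph{Functional Analysis: Surveys and Recent Results}, North-Holland, 1977, 149--166.

\bibitem{LNT} A.S. Lewis, A. Nicolae and T. Tian, Local geometry of feasible regions via smooth paths, arXiv:2408.06984.

\bibitem{Lin} J. Lindenstrauss, On nonlinear projections in Banach spaces, Michigan Math. J. 11 (1964), 263--287.

\bibitem{LT} J. Lindenstrauss and L. Tzafriri, On the complemented subspaces problem, Israel J. Math. 9 (1971), 263--269.

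\bibitem{Rae} I. Raeburn, An implicit function theorem in Banach spaces, Pacific J. Math. 81 (1979), no.~2.

\bibitem{WTY} Z. Wei, M. Th\'era and J.-C. Yao, Primal characterizations of error bounds for composite-convex inequalities, arXiv preprint, October 2022.

\bibitem{WTY2} Z. Wei, M. Th\'era and J.-C. Yao, On error bounds of inequalities in Asplund spaces, arXiv:2311.09884.

\bibitem{WY} S. Wenger and R. Young, Lipschitz homotopy groups of the Heisenberg groups, arXiv:1210.6943.

\end{thebibliography}
\end{document}
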